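\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\Le}{\mathcal L}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Per}{Per}

\title{\bf Asymptotically Optimal Communication Rates for Resilient
Leader-Follower Consensus in Dense Swarms with Mobile Agents or Mobile Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Followers can track time-varying leaders exactly, despite Byzantine agents, when enough communication steps separate consecutive state updates. We determine the least such number of steps, up to a factor $1+o(1)$, for large, dense, evenly spread swarms on a flat torus of dimension two or three. Agents hear, identify and locate the senders within unit distance, and a cluster of leaders learns the reference one period ahead. At most a fraction $\rho$ of the agents in any unit ball misbehave, where $\rho$ is below an explicit critical value. If the misbehaving set is fixed and the agents may be rearranged arbitrarily at every step, the answer is the integral of the reciprocal isoperimetric profile of the torus, divided by an explicit speed. If the agents stay in place and the attack moves, it is the diameter divided by a second, larger speed. The lower bounds hold for every deterministic protocol. The first rate is attained with exponentially long messages, and the second with messages whose length does not grow with the swarm.
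\end{abstract}

\section{Introduction}

Resilient consensus algorithms let normal agents agree although some unidentified agents send false information \cite{kieckhafer,leblanc}. In the leader-follower version, the value to be agreed on is a reference held by a set of leaders. When the reference varies with time, each new value must also arrive before a deadline.

Usevitch and Panagou \cite{usevitch} expressed this deadline through the \emph{communication rate} $\eta$, the number of communication steps between two state updates. Their Multi-Source Resilient Propagation Algorithm (MS-RPA) achieves exact tracking, also under input bounds, if the graph is fixed and strongly $(2F+1)$-robust and $\eta$ exceeds the number of followers. They left time-varying graphs as future work. Two questions follow. How small can $\eta$ be, if any protocol is allowed? What does the answer become when the network or the attack changes while a value is in transit?

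The closest earlier work treats feasibility, or running time up to constants. Koo \cite{koo} introduced locally bounded faults and the Certified Propagation Algorithm (CPA) on static grids. Bhandari and Vaidya \cite{bhandari} found the exact fault tolerance for square neighborhoods. For disks they gave approximate bounds, with broadcast possible at a fault fraction of about $0.23$ and impossible at about $0.3$. Protocols with order-optimal running time for static radio networks appear in \cite{alistarh}. Graph conditions for reliable communication are given in \cite{pagourtzis} for static networks and in \cite{maurer,bonomi18} for dynamic ones, and mobile faults are studied in \cite{sakavalas,bonomi23}. Yuan and Ishii \cite{yuan24,yuan25} characterize the graphs on which multi-hop MSR algorithms follow constant or moving leaders. Without faults, arbitrary rewiring at each step is a standard model \cite{kuhn}, and flooding times can be bounded through expansion \cite{clementi}. To our knowledge, the optimal rate as a function of the fault density, with its leading constant, has not been determined for proximity networks with mobility.

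We determine it for dense swarms on a torus of dimension $d\in\{2,3\}$. Let $G(w)$ be the fraction of the unit ball that lies in a central slab of width $w$. For a fault density $0<\rho<G(1)/2$, define
\begin{equation}\label{eq:speeds}
g_\rho=G^{-1}\bigl(G(1)-2\rho\bigr),\qquad v_\rho=1-G^{-1}(2\rho).
\end{equation}
Under the assumptions of Section \ref{sec:problem}, our contributions are the following.
\begin{itemize}
\item For a fixed misbehaving set and arbitrary, unknown motion of the agents, the optimal rate is asymptotic to $g_\rho^{-1}\int dV/I(V)$, where $I$ is the isoperimetric profile of the torus (Theorem \ref{thm:agents}). The main tool is an isoperimetric inequality that remains sharp when an adversary occupies part of the boundary layer (Lemma \ref{lem:iso}). The matching protocol has exponentially long messages.
\item For fixed agents and an attack that may move at every step, the optimal rate is asymptotic to the diameter divided by $v_\rho$ (Theorem \ref{thm:attacks}). A local algorithm comes within any factor $1+\eps$ of it, with a number of reals per message that is independent of the number of agents.
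\end{itemize}
Both results hold with or without input bounds, and both cover densities at which strong $(2F+1)$-robustness fails. Section \ref{sec:notation} collects notation and known facts, and Section \ref{sec:problem} defines the models. Section \ref{sec:main} contains the algorithms and proofs. Section \ref{sec:examples} evaluates the formulas, and Section \ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:notation}

Throughout, $d\in\{2,3\}$. We write $|S|$ for cardinality, $\vol$ for volume, $\Per$ for boundary area, $\chi_S$ for an indicator function, and $a^+=\max(a,0)$. The closed ball of radius $r$ about $x$ is $B(x,r)$. We put $B(x)=B(x,1)$ and $\omega=\vol B(0)$. The function $G(w)=\vol\{x\in B(0):|x_1|\le w/2\}/\omega$ is strictly increasing on $[0,2]$, and
\[
G(w)=\frac2\pi\Bigl(\arcsin\frac w2+\frac w2\sqrt{1-\frac{w^2}4}\Bigr)\quad(d=2),
\qquad G(w)=\frac{3w}4-\frac{w^3}{16}\quad(d=3).
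\]
Each of the two caps outside the slab has volume $c(w)=\omega(1-G(w))/2$.

Fix a flat torus $\T_1=\prod_{k=1}^d\R/\ell_k\Z$, with volume $\bar V$ and diameter $D$. Its \emph{isoperimetric profile} $I_1(V)$ is the infimum of $\Per W$ over closed sets $W$ with smooth boundary and volume $V$. The swarm lives on the dilated torus $\T=\Lambda\T_1$, whose sides are assumed to exceed $8$. The profile of $\T$ is $I(V)=\Lambda^{d-1}I_1(V/\Lambda^d)$. We put
\[
J=\int_0^{\bar V}\frac{dV}{I_1(V)},\qquad\text{so that}\qquad\int_0^{\vol\T}\frac{dV}{I(V)}=\Lambda J .
\]

\subsection{Resilient Consensus Preliminaries}

\begin{define}\label{def:local}
A finite subset of $\T$ is \emph{$F$-local} if every unit ball contains at most $F$ of its points.
\end{define}

As in \cite{koo,bhandari}, the bound is imposed everywhere. In \cite{leblanc,usevitch} it is imposed only on the neighborhoods of normal agents, which admits more attacks. Our lower bounds therefore also hold under that definition. Our upper bounds are proved only under Definition \ref{def:local}.

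\begin{define}[\cite{mitra}]
A graph is \emph{strongly $r$-robust} with respect to a set $\Le$ if every nonempty set $S$ of vertices disjoint from $\Le$ has a member with at least $r$ in-neighbors outside $S$.
\end{define}

\subsection{Geometric Preliminaries}

We use three known facts.
\begin{itemize}
\item[(G1)] Projection onto the first $d$ coordinates carries the uniform probability measure on the unit sphere of $\R^{d+2}$ to the uniform probability measure on the unit ball of $\R^d$ (Archimedes; see \cite{barthe}).
\item[(G2)] Among subsets of a sphere with a given measure, a cap has the $\theta$-neighborhood of least measure, for every $\theta>0$ (L\'evy and Schmidt; see \cite{figiel}).
\item[(G3)] The profile $I_1$ is continuous and concave, vanishes at $0$, and is symmetric about $\bar V/2$. On $[0,\bar V/2]$ it is at least a positive constant times $V^{(d-1)/d}$ \cite{bavard,bayle}.
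\end{itemize}
By (G3), $I_1$ is nondecreasing on $[0,\bar V/2]$ and $J$ is finite.

\section{Problem Formulation}\label{sec:problem}

There is a set $\V$ of $n$ agents, and a known set of $n$ points of $\T$ called \emph{slots}. At each communication step, every slot holds one agent. Two agents are neighbors at that step if their slots are at distance at most $1$. Each agent sends a message to its neighbors and to itself. A receiver learns the true identity and slot of the sender of each message.

\begin{assume}\label{a:dense}
The torus $\T$ is tiled by congruent half-open boxes, called \emph{cells}, with sides between $\delta/4$ and $\delta/2$. Each cell contains exactly $m\ge1/\delta$ slots.
\end{assume}

Cells have diameter less than $\delta$. If their volume is $\nu$, then $N=m\omega/\nu$ is the size of a neighborhood, up to a factor $1+O(\delta)$. Fine rectangular lattices are examples. Their one-dimensional analogues are the circulant graphs simulated in \cite{usevitch}. We fix $0<\rho<G(1)/2$ and $2\rho<\beta<1$, and put $F=\lfloor\rho N\rfloor$.

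\begin{assume}\label{a:leaders}
The set of leaders $\Le$ has $\lfloor\beta N\rfloor$ members. At the first step of each period they lie in one unit ball. All other agents are followers.
\end{assume}

The dynamics are those of \cite{usevitch}. Period $\tau\ge1$ consists of communication steps $t=1,\dots,\eta$, followed by a state update. The leaders learn the reference value $f_r(\tau)\in\R$ at the start of period $\tau$, and take it as their state at the update. Follower $i$ has a scalar state $x_i$, which it replaces by $x_i+u_i$ at the update. Inputs are either unbounded, or satisfy $|u_i|\le u_M$. In the second case we assume $|f_r(\tau)-f_r(\tau-1)|\le u_M-\eps_0$ for a constant $\eps_0\in(0,u_M)$. The state $x_i$ is separate from the agent's slot, which the protocol does not control.

\begin{define}[Mobile agents]
The assignment of agents to slots may change arbitrarily at each step, subject to Assumption \ref{a:leaders}, and is not known in advance. A fixed unknown set $\A\subset\V$ misbehaves arbitrarily. Its slots form an $F$-local set at every step. The other agents are \emph{normal}.
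\end{define}

\begin{define}[Mobile attacks]
The agents keep their slots. At each step $t$, the outgoing messages of an unknown set $\A(t)$, whose slots are $F$-local, are replaced arbitrarily. Every agent counts as normal for the purpose of tracking.
\end{define}

In both models leaders may be attacked, and different false messages may go to different receivers.

\begin{problem}[after \cite{usevitch}]\label{prob}
Let $e(\tau)$ be the maximum of $|x_i-f_r(\tau)|$ over normal followers after update $\tau$. Find the least rate $\eta^*$ at which some deterministic protocol makes $e$ nonincreasing and zero after finitely many updates, for all admissible initial states, references, motions and attacks.
\end{problem}

We say that a statement holds \emph{for fine and large swarms} if it holds for all sufficiently small $\delta$ and all $\Lambda\ge\Lambda_0(\delta)$, uniformly in $m$ and in the placement of the slots. The thresholds may depend on $\T_1$, $\rho$, $\beta$ and the other fixed parameters of the statement.

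To pass from slots to volumes, divide each cell into $m$ measurable pieces of volume $\omega/N$, one for each of its slots. For a set $X$ of slots, $\widehat X$ is the union of their pieces. Every point of a piece is within $\delta$ of its slot. If $Z$ is contained in the union of two $F$-local sets, then
\begin{equation}\label{eq:Z}
\vol\bigl(\widehat Z\cap B(x)\bigr)\le(2\rho+d\delta)\,\omega\qquad\text{for all }x.
\end{equation}
Indeed, at most $2F$ of its pieces meet $B(x,1-\delta)$, and the remaining shell has volume at most $d\delta\omega$.

\section{Main Results}\label{sec:main}

To learn the reference, a follower must rule out every alternative explanation of what it has heard. The relevant obstacle is therefore the union of two $F$-local sets, the true attack and a hypothetical one. This principle is known \cite{pagourtzis,maurer}. Our task is to find exactly how much such a union can slow the spread of information. Within a period we write $f=f_r(\tau)$, and we read missing or malformed values as $-\infty$.

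\subsection{Propagation Among Mobile Agents}

A \emph{scenario} $\sigma=(H,\pi_1,\dots,\pi_\eta)$ consists of a set $H\subset\V$ and injections $\pi_t$ from $H$ to the slots, each with $F$-local image. It is a guess of who misbehaves and where they are. Algorithm \ref{alg:agents} keeps one value for each scenario.

\begin{algorithm}[H]
\caption{\textsc{Scenario propagation}, agent $i$, one period}\label{alg:agents}
\begin{enumerate}
\item For each scenario $\sigma$, set $y_i^\sigma=+\infty$ if $i\in H$. Otherwise set $y_i^\sigma=f$ if $i$ is a leader, and $y_i^\sigma=-\infty$ if it is a follower.
\item At step $t$, send all values $y_i^\sigma$. Then, for each $\sigma$:
\begin{itemize}
\item if a message came from some $j\in H$ whose slot is not $\pi_t(j)$, set $y_i^\sigma=+\infty$;
\item otherwise set $y_i^\sigma$ to the maximum of itself and the values $y_j^\sigma$ received from neighbors $j\notin H$.
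\end{itemize}
\item After step $\eta$, output $z_i=\min_\sigma y_i^\sigma$.
\end{enumerate}
\end{algorithm}

\begin{remark}
Running one computation for each candidate fault set is a standard device; see, for example, \cite{tseng}. Here the candidate includes a trajectory, since Definition \ref{def:local} constrains balls that no single agent sees in full. Unlike CPA and MS-RPA, the algorithm relays values before they are certified. Like MS-RPA, it does not require followers to know $\Le$.
\end{remark}

The first lemma is a short consequence of (G1) and (G2).

\begin{lemma}\label{lem:ball}
Let $0<w<2$. If two measurable subsets $S,S'$ of a unit ball are at distance at least $w$, then $\min(\vol S,\vol S')\le c(w)$.
\end{lemma}

\begin{proof}
The projection in (G1) is $1$-Lipschitz. The preimages of $S$ and $S'$ are thus at chordal distance at least $w$, and at geodesic distance at least $\theta=2\arcsin(w/2)$. The spherical cap $\{x_1\ge w/2\}$ has measure $c(w)/\omega$. Its open $\theta$-neighborhood is $\{x_1>-w/2\}$, of measure $1-c(w)/\omega$. If $\vol S\ge c(w)$, then by (G2) the open $\theta$-neighborhood of the preimage of $S$ has at least that measure. It is disjoint from the preimage of $S'$, so $\vol S'\le c(w)$.
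\end{proof}

In the next lemma, $T$ will be occupied by the agents that remain uninformed after a step, and $U$ by the agents out of their range. The layer between them consists of an obstacle $Z$ and a set $E$ of newly informed agents.

\begin{lemma}\label{lem:iso}
For $g,\eps\in(0,1)$ there is a constant $C=C(d,g,\eps)$ with the following property. Let $0.95\le w\le1$. Let $\T$ be partitioned into measurable sets $T,U,Z,E$, where $T$ and $U$ are nonempty and at distance at least $w$, and
\[
\vol(Z\cap B(x))\le\omega\bigl(G(w)-G(g)\bigr)\qquad\text{for all }x .
\]
Then $\vol E\ge\omega G(g)$ and
\begin{equation}\label{eq:iso}
\vol E\ge(1-\eps)\,g\,I\Bigl(\bigl(\min(\vol T,\vol U)-C\vol E\bigr)^+\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: an interface.} Define
\[
W=\{x:\vol(T\cap B(x))>\vol(U\cap B(x))\},\qquad
\Gamma=\{x:\vol(E\cap B(x))\ge\omega G(g)\}.
\]
The set $W$ is open. If $T\cap B(x)$ and $U\cap B(x)$ both have volume at most $c(w)$, then $(Z\cup E)\cap B(x)$ has volume at least $\omega G(w)$, and so $x\in\Gamma$. This applies to every $x\in\partial W$, by Lemma \ref{lem:ball}, because the two volumes are equal there. It also applies to every $x\in T\setminus W$, where
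\[
\vol(T\cap B(x))\le\vol(U\cap B(x))\le(1-w^d)\omega<\tfrac5{32}\omega\le c(w).
\]
In the same way it applies to every $x\in U\cap W$. Hence
\begin{equation}\label{eq:gamma}
\partial W\cup(T\setminus W)\cup(U\cap W)\subset\Gamma .
\end{equation}
The left side is nonempty, since $\T$ is connected and $T,U\ne\emptyset$. Thus $\vol E\ge\omega G(g)$.

\emph{Step 2: cylinders.} Lift all sets periodically to $\R^d$. Let $r=\sqrt{1-g^2/4}$, and let $a$ be the volume of a $(d-1)$-dimensional ball of radius $r$. For a line $\ell$, let $Y_\ell$ be the cylinder of points within $r$ of $\ell$. Suppose $z\in\Gamma\cap\ell$. The central slab of $B(z)$ of width $g$, orthogonal to $\ell$, contains $B(z)\setminus Y_\ell$ and meets $Y_\ell$ in volume $ga$. So $B(z)\setminus Y_\ell$ has volume $\omega G(g)-ga$, and
\begin{equation}\label{eq:cyl}
\vol\bigl(E\cap B(z)\cap Y_\ell\bigr)\ge ga .
\end{equation}

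\emph{Step 3: a gradient bound.} Choose $R$ with $e^{-1/R}\ge1-\eps/2$. Let $\kappa(z)$ be the probability density proportional to $\exp(-\sqrt{1+\|z\|^2}/R)$. It is radially decreasing, and $\log\kappa$ is $(1/R)$-Lipschitz. The function $\phi=\chi_W*\kappa$ is smooth and periodic. We claim that
\begin{equation}\label{eq:grad}
\|\nabla\phi\|\le\frac{e^{1/R}}g\,\chi_E*\kappa .
\end{equation}
Fix $x$ and a unit vector $\xi$, and put $\kappa_x(z)=\kappa(z-x)$. Then $|\partial_\xi\phi(x)|=|\int_W\partial_\xi\kappa_x|$. Let $\ell$ be a line parallel to $\xi$. Let $\mu$ be the supremum of $\kappa_x$ on $\Gamma\cap\ell$, with $\mu=0$ if this set is empty.

Along $\ell$, the function $\kappa_x$ increases from $0$ and then decreases to $0$. The interval $\ell\cap\{\kappa_x>\mu\}$ misses $\partial W$ by \eqref{eq:gamma}, so it lies in $W$ or is disjoint from $W$. Since $\kappa_x$ has equal values at its ends, it contributes $0$ to $\int_{W\cap\ell}\partial_\xi\kappa_x$. On the rest of $\ell$, the increasing part contributes a number in $[0,\mu]$, and the decreasing part a number in $[-\mu,0]$. Therefore
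\[
\Bigl|\int_{W\cap\ell}\partial_\xi\kappa_x\Bigr|\le\mu\le\frac{e^{1/R}}{ga}\int_{E\cap Y_\ell}\kappa_x .
\]
The second inequality follows from \eqref{eq:cyl}, because $\kappa_x\ge e^{-1/R}\kappa_x(z)$ on $B(z)$. Now integrate over all lines parallel to $\xi$. Each point lies in $Y_\ell$ for a set of lines of measure $a$. As $\xi$ was arbitrary, \eqref{eq:grad} follows. Integrating \eqref{eq:grad} over $\T$ gives
\begin{equation}\label{eq:tv}
\vol E\ge(1-\eps/2)\,g\int_\T\|\nabla\phi\| .
\end{equation}

\emph{Step 4: level sets.} Choose $R'$ so that $\kappa$ has mass less than $\eps/4$ outside $B(0,R')$. Let $x$ be farther than $R'$ from $\Gamma$. By \eqref{eq:gamma}, $\phi(x)>1-\eps/4$ if $x\in T$, and $\phi(x)<\eps/4$ if $x\in U$.

Take a maximal set of points of $\Gamma\subset\T$ with pairwise distances greater than $2$. Their unit balls are disjoint, so there are at most $\vol E/(\omega G(g))$ of them. Their balls of radius $R'+2$ cover the $R'$-neighborhood of $\Gamma$. That neighborhood thus has volume at most $C\vol E$, where $C=(R'+2)^d/G(g)$.

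For $\eps/4<s<1-\eps/4$, the set $\{\phi\ge s\}$ and its complement therefore both have volume at least $V=(\min(\vol T,\vol U)-C\vol E)^+$. Almost every $s$ is a regular value, and then $\Per\{\phi\ge s\}\ge I(V)$ by (G3). The coarea formula gives $\int_\T\|\nabla\phi\|\ge(1-\eps/2)I(V)$. Together with \eqref{eq:tv}, this proves \eqref{eq:iso}.
\end{proof}

Smoothing is a familiar way to compare nonlocal and local perimeters \cite{davila}. Steps 2 and 3 are what preserve the constant $g$ in the presence of $Z$.

\begin{lemma}\label{lem:agents}
Consider mobile agents and let $\eps>0$. For fine and large swarms, if $\eta\ge(1+\eps)\Lambda J/g_\rho$, then Algorithm \ref{alg:agents} gives $z_i=f$ at every normal agent.
\end{lemma}

\begin{proof}
Let $\sigma$ first be the true scenario, given by $\A$ and its trajectory. No normal agent sets $y_i^\sigma=+\infty$ or uses a value from $\A$. Hence $y_i^\sigma\le f$ throughout, and $z_i\le f$.

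Now let $\sigma=(H,\pi_1,\dots,\pi_\eta)$ be arbitrary. Let $T_t$ be the set of agents outside $\A\cup H$ with $y_i^\sigma<f$ after step $t$, and $T_0$ the corresponding set at initialization. These sets decrease. Normal members of $H$ hold $+\infty$, so it suffices to prove $T_\eta=\emptyset$.

Fix $0<g<g_\rho$ and $\eps_1\in(0,1)$. Take $\delta\le0.025$ so small that $2\rho+d\delta\le G(1-2\delta)-G(g)$ and $|\Le|>2F$. At a step $t$ with $T_t\neq\emptyset$, partition the slots as follows. Let $T$ be the slots of $T_t$, and $U$ the slots farther than $1$ from all of $T$. Let $E$ be the slots of $T_{t-1}\setminus T_t$ that are not in $U$, and $Z$ the remaining slots.

An agent $j$ in a slot of $Z$ is not in $T_{t-1}$, and it is a neighbor of some $i\in T_t$. If $j\notin\A\cup H$, it would have sent $i$ a value at least $f$. If $j\in H\setminus\A$, its slot is $\pi_t(j)$, since otherwise $i$ would hold $+\infty$. So $Z$ lies in the union of $\pi_t(H)$ and the slots of $\A$, and \eqref{eq:Z} applies. The same argument shows that the slots of $T_0\setminus T_{t-1}$ lie in $U$.

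At $t=1$, more than $2F$ leaders lie in one unit ball. One of them is normal and occupies a slot outside $\pi_1(H)$. It is not in $T_0$, so its slot lies in $U$. Lemma \ref{lem:iso} therefore applies to $\widehat T,\widehat U,\widehat Z,\widehat E$ with $w=1-2\delta$. It shows that $T_0\setminus T_1\ne\emptyset$. Consequently $U\ne\emptyset$, and the lemma applies, at every later step with $T_t\ne\emptyset$.

Put $a_t=|T_t|\omega/N$, $b_t=a_0-a_t$, $\Delta_t=a_{t-1}-a_t$ and $\theta_t=\min(a_t,b_{t-1})$. We have $\vol\widehat E\le\Delta_t$ and $\vol\widehat U\ge b_{t-1}$. So, as long as $T_t\ne\emptyset$,
\begin{equation}\label{eq:gain}
\Delta_t\ge\omega G(g),\qquad\Delta_t\ge(1-\eps_1)\,g\,I\bigl((\theta_t-C\Delta_t)^+\bigr),
\end{equation}
where $C=C(d,g,\eps_1)$. We count these steps in two classes.

Suppose $(C+1)\Delta_t>\eps_1\theta_t$. Then $b$ grows, or $a$ shrinks, by a factor of at least $1+\eps_1/(C+1)$ in this step. Both $b_t$ and $a_{t-1}$ lie between $\omega G(g)$ and $\vol\T$. Hence there are $O(\log\Lambda)$ such steps.

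Suppose $(C+1)\Delta_t\le\eps_1\theta_t$, and write $\theta(s)=\min(s,a_0-s)$. For $s\in[b_{t-1},b_t]$,
\[
\theta_t-C\Delta_t\ge(1-\eps_1)(\theta_t+\Delta_t)\ge(1-\eps_1)\theta(s).
\]
By \eqref{eq:gain} and (G3), $\Delta_t\ge(1-\eps_1)^2gI(\theta(s))$ for all these $s$. Thus
\[
\int_{b_{t-1}}^{b_t}\frac{ds}{I(\theta(s))}\ge(1-\eps_1)^2g,
\qquad\text{whereas}\qquad
\int_0^{a_0}\frac{ds}{I(\theta(s))}=2\int_0^{a_0/2}\frac{dV}{I(V)}\le\Lambda J .
\]
In total, at most $\Lambda J/((1-\eps_1)^2g)+O(\log\Lambda)$ steps have $T_t\neq\emptyset$. Taking $g$ close to $g_\rho$ and $\eps_1$ small completes the proof.
\end{proof}

\subsection{Propagation Under Mobile Attacks}

When the agents stay in place, it is enough to guess roughly how many agents of each nearby cell are attacked. Two cells are \emph{adjacent} if every point of one is within $1$ of every point of the other. Let $\Q(x)$ be the set of cells contained in $B(x,1-\delta)$. These cells cover $B(x,1-2\delta)$, and each is adjacent to the cell containing $x$.

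Put $q=\lceil\delta m\rceil$ and $\widehat F=F+\delta N$. A \emph{level} is one of the numbers $0,q,\dots,\lceil m/q\rceil q$. A \emph{pattern} assigns a level $a(Q)$ to each cell $Q$, subject to $\sum_{Q\in\Q(x)}a(Q)\le\widehat F$ for all $x$. A \emph{route} of length $s$ is a sequence $p=((Q_1,k_1),\dots,(Q_s,k_s))$ of cells and levels in which consecutive cells are adjacent. It \emph{obeys} patterns $a^1,a^2,\dots$ if $k_j=a^j(Q_j)$ for all $j\le s$. It \emph{leads to} the agents in the cells adjacent to $Q_s$.

\begin{algorithm}[H]
\caption{\textsc{Cell propagation with phase length $h$}, agent $i$, one period}\label{alg:attacks}
Set $z_i=f$ if $i$ is a leader, and $z_i=-\infty$ otherwise. Repeat the following phase $\lfloor\eta/h\rfloor$ times, and then output $z_i$.
\begin{enumerate}
\item Set $y_i(\emptyset)=z_i$.
\item At step $s=1,\dots,h$ of the phase, send the stored values $y_i(p)$ for routes of length $s-1$. For each route $(p,(Q,k))$ of length $s$ that leads to $i$, let $y_i(p,(Q,k))$ be the $(k+1)$-th largest value $y_j(p)$ received from the agents in $Q$, or $-\infty$ if $k\ge m$.
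\item Set $z_i=\min_{a^1,\dots,a^h}\max_p y_i(p)$. The minimum is over sequences of patterns. The maximum is over routes of length $h$ that obey them and lead to $i$.
\end{enumerate}
\end{algorithm}

A message contains at most $\bigl(\omega(4/\delta)^d(2+1/\delta)\bigr)^h$ extended reals. Setting entries of a pattern to zero leaves a pattern, so the minimum in item 3 involves only cells within distance $h$ of $i$.

\begin{lemma}\label{lem:attacks}
Consider mobile attacks and let $\eps>0$. There is $h=h(d,\rho,\eps)$ such that, for fine and large swarms and $\eta\ge(1+\eps)\Lambda D/v_\rho$, Algorithm \ref{alg:attacks} gives $z_i=f$ at every agent.
\end{lemma}

\begin{proof}
Fix $0<v<v_\rho$ and $h\ge3$, and put $w=1-v-2\delta$. For small $\delta$,
\begin{equation}\label{eq:w}
G(w)>2\rho+(2d+2)\delta .
\end{equation}
In a given phase, let $a^s(Q)$ be the number of agents in $Q$ attacked at step $s$, rounded up to a multiple of $q$. Rounding adds at most $\delta m$ per cell, and $|\Q(x)|\le N/m$. So each $a^s$ is a pattern. Among the $a^s(Q)+1$ largest values received from $Q$, at least one is genuine. By induction on steps and phases, $y_i(p)\le f$ for all routes obeying these patterns. Hence $z_i\le f$ always.

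\emph{Claim.} Suppose that at the start of a phase, more than $2\widehat F$ agents in the cells of $\Q(x)$ have $z_j=f$. Then every agent $i$ within $(h-2)v-1$ of $x$ ends the phase with $z_i=f$.

To prove this, fix arbitrary patterns $b^1,\dots,b^h$. Call a cell \emph{reached at step $s$} if some route $p$ of length $s$ obeys them, leads to the agents of the cell, and has $y_j(p)\ge f$ at all those agents. Call $Q$ \emph{open at step $s$} if $a^s(Q)+b^s(Q)<m$. If $Q$ is reached at step $s$ and open at step $s+1$, then more than $b^{s+1}(Q)$ of its agents transmit a value at least $f$ for that route. Every cell adjacent to $Q$ is then reached at step $s+1$. At any step, at most $2\widehat F/m$ cells of any $\Q(x')$ are not open. By \eqref{eq:w}, its open cells have volume at least
\begin{equation}\label{eq:open}
\omega\bigl((1-2\delta)^d-2\rho-2\delta\bigr)>2c(w).
\end{equation}

Some $Q_1\in\Q(x)$ contains more than $a^1(Q_1)+b^1(Q_1)$ agents with $z_j=f$. Choose $x_1\in Q_1$. All cells of $\Q(x_1)$ are reached at step $1$. Choose $x_2,\dots,x_{h-1}$ so that consecutive points are within $v$ and $x_{h-1}$ is the slot of $i$. Let $S_s$ be the union of the cells of $\Q(x_s)$ that are reached at step $s$ and open at step $s+1$. We show that $\vol S_s>c(w)$ for $s\le h-1$.

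For $s=1$ this follows from \eqref{eq:open}. Assume it for some $s\le h-2$. Let $S'$ be the union of the cells of $\Q(x_{s+1})$ not reached at step $s+1$. None of them is adjacent to a cell of $S_s$, so $S'$ and $S_s$ are at distance at least $1-2\delta$. Translating $S'$ by $x_s-x_{s+1}$ gives a subset of $B(x_s)$ at distance at least $1-2\delta-v=w$ from $S_s$. By Lemma \ref{lem:ball}, $\vol S'\le c(w)$. Then \eqref{eq:open} gives $\vol S_{s+1}>c(w)$.

In particular $S_{h-1}\ne\emptyset$, so the cell of $i$ is reached at step $h$. As $b^1,\dots,b^h$ were arbitrary, the claim follows.

Let $B(x_0)$ contain the leaders. All but $O(\delta)N$ of them lie in cells of $\Q(x_0)$. Since $\beta>2\rho$, the claim applies in the first phase with $x=x_0$. Take $h$ so large that $\lambda=(h-2)v-2\ge1$. We assert that after phase $j$, all agents within $j\lambda$ of $x_0$ hold $f$. This is true for $j=1$. Given it for $j$, and an agent within $(j+1)\lambda$ of $x_0$, choose $x$ within $j\lambda-1$ of $x_0$ and within $\lambda+1$ of that agent. The cells of $\Q(x)$ contain at least $(1-2\delta)^dN>2\widehat F$ agents, all holding $f$, so the claim applies again.

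Thus $h\lceil\Lambda D/\lambda\rceil$ steps suffice. Taking $v$ close to $v_\rho$ and $h$ large completes the proof.
\end{proof}

\subsection{Attacks That Delay Every Protocol}

The lower bounds use the usual comparison of two executions.

\begin{lemma}\label{lem:swap}
Fix an admissible motion for one period. Let $T_0\supset T_1\supset\dots\supset T_\eta\ne\emptyset$ be sets of followers. For $1\le t\le\eta$, let $\A(t)$, $\A'(t)$ and $T_{t-1}$ be pairwise disjoint, and let $\A(t)$ and $\A'(t)$ each have $F$-local slots at step $t$. Suppose that at step $t$ every neighbor of a member of $T_t$ lies in $T_{t-1}\cup\A(t)\cup\A'(t)$. For mobile agents, suppose also that $\A(t)$ and $\A'(t)$ do not depend on $t$. Then no protocol solves Problem \ref{prob} at rate $\eta$.
\end{lemma}

\begin{proof}
Repeat the motion in every period. Run the protocol with reference $0$ and no attack until $e=0$. Continue for one more period in two ways, with different admissible reference values. In the first execution, at step $t$ the members of $\A(t)$ send the messages that they send in the second. In the second, the members of $\A'(t)$ send the messages that they send in the first. Everything else follows the protocol. This is well defined by induction on $t$, because $\A(t)\cap\A'(t)=\emptyset$.

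The members of $T_0$ start with the same history in both executions. If those of $T_{t-1}$ have the same histories after step $t-1$, then those of $T_t$ receive the same messages at step $t$. So a member of $T_\eta$, which is never attacked, moves to the same state in both executions. In one of them $e$ becomes positive, which violates monotonicity.
\end{proof}

The attack can be postponed to any later period. It therefore also defeats every settling time that is independent of the attack, even if monotonicity is not required.

A family of closed subsets of $\T_1$ is \emph{uniformly smooth} if, within a common distance of their boundaries, their signed distance functions are smooth with uniformly bounded Hessians. For $W$ in such a family, the curvatures of $\partial(\Lambda W)$ are $O(1/\Lambda)$. A parallel layer of thickness $s$ within distance $2$ of this boundary thus has volume $s(1+O(1/\Lambda))\Lambda^{d-1}\Per W$. Put
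\[
P(W)=(N/\omega)\,\Lambda^{d-1}\Per W .
\]
Comparing slots with their pieces gives two estimates for large $\Lambda$.
\begin{itemize}
\item[(C1)] The number of slots in $\Lambda W$ differs from $(N/\omega)\Lambda^d\vol W$ by at most $2\delta P(W)$.
\item[(C2)] For a subinterval of $(0,1]$ of length $s$, at most $(s+3\delta)P(W)$ slots have their distance from $\Lambda W$ in that interval.
\end{itemize}
For $\Xi\subset(0,1]$, the \emph{$\Xi$-screen} of $W$ is the set of slots whose distance from $\Lambda W$ belongs to $\Xi$.

\begin{lemma}\label{lem:screen}
Let $\Xi=[v,1]$ with $v_\rho<v<1$, or let $\Xi=(0,1]\setminus(\frac{1-g}2,\frac{1+g}2)$ with $g_\rho<g<1$. Fix a uniformly smooth family. For fine and large swarms, the $\Xi$-screen of each member is the disjoint union of two $F$-local sets.
\end{lemma}

\begin{proof}
Let $M(s)$ be the fraction of the ball $B((s,0,\dots,0))$ whose first coordinate lies in $\Xi$. We first show that $\sup_sM(s)<2\rho$. In the first case the supremum is $G(1-v)<2\rho$. In the second case, $M(s)$ is proportional to
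\[
\int_\Xi\bigl((1-(y-s)^2)^+\bigr)^{(d-1)/2}dy .
\]
Since $d\le3$, this function is concave on $[0,1]$. It is symmetric about $1/2$, and does not increase as $s$ moves away from $[0,1]$. Its supremum is therefore $M(1/2)=G(1)-G(g)<2\rho$.

In each cell, divide the screen slots into two classes, each of size at most $\lceil m/2\rceil\le(1+\delta)m/2$. Suppose $B(x)$ meets the screen. For large $\Lambda$, the signed distance to $\Lambda W$ is within $\delta$ of an affine function with unit gradient on $B(x,2)$. The cells containing screen slots of $B(x)$ lie in $B(x,1+\delta)$, and on them the affine function is within $2\delta$ of $\Xi$. Their total volume is at most $\omega(\sup M+O(\delta))$. So $B(x)$ contains at most $(\sup M+O(\delta))N/2$ slots of each class. For small $\delta$ this is at most $(\rho-\delta)N\le F$.
\end{proof}

\subsection{The Optimal Rates}

Given the output $z_i$ of either algorithm, follower $i$ uses the input law of \cite{usevitch}:
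\begin{equation}\label{eq:input}
u_i=z_i-x_i,\quad\text{clipped to }[-u_M,u_M]\text{ when inputs are bounded.}
\end{equation}
Suppose $z_i=f_r(\tau)$ at all normal followers in every period. With unbounded inputs, $e(\tau)=0$ for $\tau\ge1$. With bounded inputs, the error after an update is $(|x_i-f_r(\tau)|-u_M)^+$, where $x_i$ is the state before it. Hence $e(\tau)\le(e(\tau-1)-\eps_0)^+$. In both cases the requirements of Problem \ref{prob} are met.

\begin{theorem}[Mobile agents]\label{thm:agents}
Let $d\in\{2,3\}$, $0<\rho<G(1)/2$ and $\eps>0$, and let Assumptions \ref{a:dense} and \ref{a:leaders} hold. For fine and large swarms of mobile agents, with bounded or unbounded inputs,
\[
(1-\eps)\frac{\Lambda J}{g_\rho}\le\eta^*\le(1+\eps)\frac{\Lambda J}{g_\rho}.
\]
Algorithm \ref{alg:agents} with the input \eqref{eq:input} achieves the upper bound.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:agents}, applied with $\eps/2$. For the lower bound, fix $g\in(g_\rho,1)$ and a small $\eps_1>0$. Let $\Xi=(0,1]\setminus(\frac{1-g}2,\frac{1+g}2)$.

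\emph{Shapes.} Each $V\in[\eps_1,\bar V-\eps_1]$ is the volume of a smooth set with perimeter less than $(1+\eps_1)I_1(V)$. Its inner and outer parallel sets realize all nearby volumes, and satisfy the same inequality by continuity. By compactness, there is a uniformly smooth family $W(V)$, $V\in[\eps_1,\bar V-\eps_1]$, with $\vol W(V)=V$ and $\Per W(V)\le(1+\eps_1)I_1(V)$.

\emph{Sizes.} Put $\gamma=(1+\eps_1)(g+9\delta)$. Define, backward in time,
\[
V_\eta=\eps_1,\qquad V_{t-1}=V_t+\gamma I_1(V_t)/\Lambda .
\]
The function $I_1$ is continuous and positive on $[\eps_1,\bar V-\eps_1]$. So $V_0\le\bar V-\eps_1$ whenever
\begin{equation}\label{eq:short}
\eta\le\frac\Lambda\gamma\Bigl(\int_{\eps_1}^{\bar V-\eps_1}\frac{dV}{I_1(V)}-\eps_1\Bigr)
\end{equation}
and $\Lambda$ is large. Assume \eqref{eq:short}. Write $W_t=W(V_t)$, and let $n_t$ be the number of slots in $\Lambda W_t$. For large $\Lambda$ we have $I_1(V_{t-1})\le2I_1(V_t)$. By (C1),
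\[
n_{t-1}-n_t\ge(N/\omega)\Lambda^{d-1}\bigl(\gamma-6\delta(1+\eps_1)\bigr)I_1(V_t)\ge(g+3\delta)P(W_t).
\]
By (C2), this is at least the number of \emph{middle slots} of $W_t$, meaning those whose distance from $\Lambda W_t$ lies in $(\frac{1-g}2,\frac{1+g}2)$.

\emph{Motion.} The $\Xi$-screens have at most $K=O(N\Lambda^{d-1})$ slots. Choose nested sets of followers $T_t$ with $|T_t|=n_t$. Choose disjoint sets $\A,\A'$ of $K$ followers outside $T_0$. There are enough agents for large $\Lambda$, because $V_0\le\bar V-\eps_1$. At step $t$, place the agents as follows.
\begin{enumerate}
\item Put $T_t$ in the slots of $\Lambda W_t$. Fill the middle slots with members of $T_{t-1}\setminus T_t$.
\item Split the $\Xi$-screen of $W_t$ by Lemma \ref{lem:screen}. Fill one part from $\A$ and the other from $\A'$.
\item The cells farther than $4$ from $\Lambda W_t$ have volume at least $\eps_1\Lambda^d/2$. Put the leaders in one unit ball in this region. In the cells of the region that miss this ball, place the unused members of $\A$ and $\A'$, with at most $\lfloor\rho m/2\rfloor$ from each set per cell. There is room for order $N\Lambda^d$ of them.
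\item Put all other agents in the remaining slots.
\end{enumerate}
No unit ball meets both the screen and the region in item 3. A unit ball contains at most $(\rho/2)(1+\delta)^dN\le F$ of the members of either set placed in item 3. Hence $\A$ and $\A'$ are $F$-local at every step. Every neighbor of $T_t$ was placed in item 1 or 2, so Lemma \ref{lem:swap} applies.

Thus no protocol works at a rate satisfying \eqref{eq:short}. Taking $g$ close to $g_\rho$, and $\eps_1$ and $\delta$ small, gives the lower bound.
\end{proof}

\begin{theorem}[Mobile attacks]\label{thm:attacks}
Let $d\in\{2,3\}$, $0<\rho<G(1)/2$ and $\eps>0$, and let Assumptions \ref{a:dense} and \ref{a:leaders} hold. For fine and large swarms under mobile attacks, with bounded or unbounded inputs,
\[
(1-\eps)\frac{\Lambda D}{v_\rho}\le\eta^*\le(1+\eps)\frac{\Lambda D}{v_\rho}.
\]
Algorithm \ref{alg:attacks} with the input \eqref{eq:input} achieves the upper bound, with a number of reals per message bounded in terms of $d$, $\rho$, $\eps$ and $\delta$ only.
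\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:attacks}, applied with $\eps/2$. For the lower bound, fix $v\in(v_\rho,1)$ and a small $\eps_1>0$. Translate so that the leaders lie in $B(0)$. Mollifying the distance from $0$ on $\T_1$ gives a smooth $1$-Lipschitz function $\psi$ within $\eps_1$ of that distance.

By Sard's theorem, the critical values of $\psi$ form a closed null set. So $[2\eps_1,D-2\eps_1]$ contains a compact set $\Sigma$ of regular values with measure at least $D-5\eps_1$. The sets $\{\psi\ge s\}$, $s\in\Sigma$, form a uniformly smooth family. Each contains a ball of radius $\eps_1$ about a point farthest from $0$.

Suppose $\eta+1\le\Lambda(D-5\eps_1)/v$. A greedy choice gives $s_0<\dots<s_\eta$ in $\Sigma$ with $s_t-s_{t-1}\ge v/\Lambda$. Let $W_t=\{\psi\ge s_t\}$, and let $T_t$ be the set of agents in $\Lambda W_t$. For large $\Lambda$, the set $T_0$ contains no leader and $T_\eta$ is nonempty.

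An agent within $v$ of $\Lambda W_t$ lies in $T_{t-1}$, because $\psi$ is $1$-Lipschitz. Every other neighbor of $T_t$ lies in the $[v,1]$-screen of $W_t$. Split this screen by Lemma \ref{lem:screen}, and remove $T_{t-1}$ from both parts to obtain $\A(t)$ and $\A'(t)$. By Lemma \ref{lem:swap}, no protocol works at rate $\eta$. Taking $v$ close to $v_\rho$ and $\eps_1$ small gives the lower bound.
\end{proof}

\begin{remark}
Since $G$ is strictly concave, $G(v_\rho)>G(1)-G(1-v_\rho)=G(g_\rho)$, so $g_\rho<v_\rho$. The two screens explain the difference. Against fixed agents, only the outer edge of the range is worth blocking. When agents can be rearranged, only the number of newly informed agents matters. The attack then occupies both edges of the boundary layer, where a central ball counts it least.
\end{remark}

\begin{remark}
For $\rho>1/4$, fine and large swarms are not strongly $(2F+1)$-robust with respect to $\Le$. Indeed, each agent in a wide flat band that avoids the leaders has at most $(1/2+O(\delta))N$ neighbors outside the band. The theorems apply up to $G(1)/2$, where both speeds vanish. In the plane this is about $0.3$, the density at which a static band already blocks broadcast \cite{bhandari}.
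\end{remark}

\section{Numerical Examples}\label{sec:examples}

Let $\T_1$ be the unit square torus. Its isoperimetric regions are disks, bands and complements of disks \cite{howards}, so
\[
I_1(V)=\min\bigl\{2\sqrt{\pi V},\,2,\,2\sqrt{\pi(1-V)}\bigr\},\qquad J=\frac12+\frac1\pi,\qquad D=\frac1{\sqrt2}.
\]
The table gives the speeds \eqref{eq:speeds} and the limiting values of $\eta^*/\Lambda$. The entries are evaluations of the formulas, not simulation results.
\begin{center}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{Mobile agents}&\multicolumn{2}{c}{Mobile attacks}\\
$\rho$&$g_\rho$&$J/g_\rho$&$v_\rho$&$D/v_\rho$\\\hline
0.10&0.654&1.25&0.685&1.03\\
0.20&0.330&2.48&0.361&1.96\\
0.25&0.171&4.77&0.192&3.68\\
0.30&0.014&58&0.016&44
\end{tabular}
\end{center}
For comparison, the sufficient condition of \cite{usevitch} asks for about $N\Lambda^2/\pi$ steps per update, with both the graph and the misbehaving set fixed.

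\section{Conclusion}\label{sec:conclusion}

We determined the leading constant of the least communication rate for exact resilient tracking in dense toroidal swarms, for mobile agents and for mobile attacks. Several questions remain. Algorithm \ref{alg:agents} has exponentially long messages, and the constant message length of Algorithm \ref{alg:attacks} is very large, so neither is practical as written. The lower bound of Theorem \ref{thm:agents} uses unrestricted motion. Under a speed limit on the agents its upper bound still holds, but we do not know the optimal constant. Nor do we know the constant when both the agents and the attack are fixed, or when the fault bound is imposed only around normal agents.

\begin{thebibliography}{99}

\bibitem{kieckhafer} R. M. Kieckhafer and M. H. Azadmanesh, ``Reaching approximate agreement with mixed-mode faults,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 5, 1994.

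\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, 2013.

\bibitem{usevitch} J. Usevitch and D. Panagou, ``Resilient leader-follower consensus with time-varying leaders in discrete-time systems,'' arXiv:1906.08254, 2019.

\bibitem{koo} C.-Y. Koo, ``Broadcast in radio networks tolerating Byzantine adversarial behavior,'' in \emph{Proc. PODC}, 2004.

\bibitem{bhandari} V. Bhandari and N. H. Vaidya, ``On reliable broadcast in a radio network,'' in \emph{Proc. PODC}, 2005, pp. 138--147.

\bibitem{alistarh} D. Alistarh, S. Gilbert, R. Guerraoui, Z. Milosevic, and C. Newport, ``Securing every bit: Authenticated broadcast in radio networks,'' in \emph{Proc. SPAA}, 2010.

\bibitem{pagourtzis} A. Pagourtzis, G. Panagiotakos, and D. Sakavalas, ``Reliable broadcast with respect to topology knowledge,'' \emph{Distributed Computing}, vol. 30, 2017.

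\bibitem{maurer} A. Maurer, S. Tixeuil, and X. D\'efago, ``Communicating reliably in multihop dynamic networks despite Byzantine failures,'' in \emph{Proc. SRDS}, 2015.

\bibitem{bonomi18} S. Bonomi, G. Farina, and S. Tixeuil, ``Reliable broadcast in dynamic networks with locally bounded Byzantine failures,'' arXiv:1811.01770, 2018.

\bibitem{sakavalas} D. Sakavalas and L. Tseng, ``Delivery delay and mobile faults,'' in \emph{Proc. IEEE NCA}, 2018.

\bibitem{bonomi23} S. Bonomi, G. Farina, and S. Tixeuil, ``Reliable broadcast despite mobile Byzantine faults,'' arXiv:2311.05918, 2023.

\bibitem{yuan24} L. Yuan and H. Ishii, ``Reaching resilient leader-follower consensus in time-varying networks via multi-hop relays,'' arXiv:2411.09954, 2024.

\bibitem{yuan25} L. Yuan and H. Ishii, ``Dynamic leader-follower consensus with adversaries: A multi-hop relay approach,'' arXiv:2511.19327, 2025.

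\bibitem{kuhn} F. Kuhn, N. Lynch, and R. Oshman, ``Distributed computation in dynamic networks,'' in \emph{Proc. STOC}, 2010.

\bibitem{clementi} A. Clementi, A. Monti, F. Pasquale, and R. Silvestri, ``Information spreading in stationary Markovian evolving graphs,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol. 22, 2011.

\bibitem{mitra} A. Mitra and S. Sundaram, ``Secure distributed observers for a class of linear time invariant systems in the presence of Byzantine adversaries,'' in \emph{Proc. IEEE CDC}, 2016.

\bibitem{barthe} F. Barthe, O. Gu\'edon, S. Mendelson, and A. Naor, ``A probabilistic approach to the geometry of the $\ell_p^n$-ball,'' \emph{Ann. Probab.}, vol. 33, 2005.

\bibitem{figiel} T. Figiel, J. Lindenstrauss, and V. D. Milman, ``The dimension of almost spherical sections of convex bodies,'' \emph{Acta Math.}, vol. 139, 1977.

\bibitem{bavard} C. Bavard and P. Pansu, ``Sur le volume minimal de $\R^2$,'' \emph{Ann. Sci. \'Ecole Norm. Sup.}, vol. 19, 1986.

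\bibitem{bayle} V. Bayle, ``A differential inequality for the isoperimetric profile,'' \emph{Int. Math. Res. Not.}, 2004.

\bibitem{tseng} L. Tseng and N. H. Vaidya, ``Fault-tolerant consensus in directed graphs,'' in \emph{Proc. PODC}, 2015.

\bibitem{davila} J. D\'avila, ``On an open question about functions of bounded variation,'' \emph{Calc. Var. Partial Differential Equations}, vol. 15, 2002.

\bibitem{howards} H. Howards, M. Hutchings, and F. Morgan, ``The isoperimetric problem on surfaces,'' \emph{Amer. Math. Monthly}, vol. 106, 1999.

\end{thebibliography}
\end{document}
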